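# Controller Order Bounds and Exact Decision for Rectangular and Degenerate Affine Coprime-Factor Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider proper real-rational plants with $m$ inputs and $p$ outputs whose stable right-coprime factors run through a line segment. Let $\delta$ be the McMillan degree of the block of endpoint factors. We prove that if the segment has a common stabilizer, then it has one of order at most $c\,m^8\delta$, where $c$ is an absolute constant. The plants need not be square, and the endpoint block may be rank deficient. When that block has full column normal rank, order $20\delta$ suffices. Some single-output segments require order $2m(\delta-1)-\delta$, so the linear dependence on $\delta$ is optimal and the general bound must grow with $m$. It follows that the stabilizable segments of given size and degree form a semialgebraic set, and that stabilizability is exactly decidable over an effectively presented real closed field. For rational data the problem lies in $\exists\mathbb R$. This extends Qiu's decision theorem, which assumes square plants and a nonsingular endpoint block and gives no bound on controller order.

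## 1. Introduction

This paper concerns simultaneous stabilization of the plants obtained by joining two stable right-coprime factor pairs with a line segment. We ask how many states a common stabilizer may need, and whether its existence can be decided without structural assumptions on the endpoints.

For finite families the known answers are largely negative. Simultaneously stabilizable pairs of scalar plants of bounded degree can require controllers of unbounded order [10, 15]. Stabilizability of three plants is not rationally decidable [4].

Segments have been approached through interpolation. The scalar theory goes back to Ghosh [11]. Cui and Lindquist [9] use degree-constrained Nevanlinna–Pick interpolation for scalar segments, and a square-root construction for multivariable segments under genericity assumptions. The closest result is due to Qiu [14]. For square plants with a nonsingular endpoint block, Qiu reduces existence to a semialgebraic condition on finitely many jets, decides it by quantifier elimination, and gives a surjective atlas of the stabilizers. The synthesis there includes an enumeration with no degree bound. Singular endpoint blocks, rectangular plants, and degree control are explicitly left open.

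A rank-deficient endpoint block changes the nature of the problem, and it always occurs when $p<m$. The normalized closed-loop matrix is then constrained at every point of the stability region, so matching finitely many of its jets no longer produces a controller. We interpolate its characteristic polynomial instead, and then recover a controller from that polynomial.

Recovering a matrix function from its characteristic polynomial is a familiar step in spectral Nevanlinna–Pick theory. Nikolov, Thomas and Tran [13] and Andrist [1] treat complex holomorphic liftings with prescribed values at finitely many points. Here the lifting must be real, rational, of controlled degree, and realized by feedback. We also use the similarity scaling of Bercovici, Foias and Tannenbaum [3], Hautus's proof of Heymann's lemma [12], and the Cauchy index, whose topological role was identified by Brockett [5].

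There are three contributions.

1. *An order bound for every segment.* If a segment of proper plants with right-coprime factors is stabilizable, then it has a common stabilizer of order at most $c\,m^8\delta$ (Theorem 7). The bound does not depend on the number of outputs, the coefficients, or the achievable stability margin. Semialgebraicity, exact decision over an effective field, and membership in $\exists\mathbb R$ for rational data follow (Corollary 10).

2. *A dimension-free bound at full rank.* If the endpoint block has full column normal rank, order $20\delta$ suffices (Theorem 9). This covers the whole class treated in [14].

3. *Lower bounds.* Both bounds have the optimal growth rate in $\delta$, and no dimension-free bound holds without the rank condition (Proposition 11).

The results concern segments of coprime factors. They say nothing about general finite families or about convex combinations of transfer matrices.

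## 2. Problem formulation and the classical reduction

### 2.1 The plant class and hypotheses

We work in the coordinate $z=(1-s)/(1+s)$, in which $s=\infty$ becomes $z=-1$. The stable proper transfer functions form the principal ideal domain $\mathcal R$ of real-rational functions with no pole in $\overline{\mathbb D}$. Given $N_i\in\mathcal R^{p\times m}$ and $D_i\in\mathcal R^{m\times m}$ for $i=0,1$, put

$$
M_\lambda=\begin{bmatrix}N_\lambda\\ D_\lambda\end{bmatrix}
=(1-\lambda)\begin{bmatrix}N_0\\ D_0\end{bmatrix}+\lambda\begin{bmatrix}N_1\\ D_1\end{bmatrix},
\qquad \mathcal M=[\,M_0\ \ M_1\,],\qquad \delta=\deg\mathcal M .
$$

Here $\deg$ denotes McMillan degree, and the *order* of a controller is its McMillan degree.

The only standing hypothesis is that, for each $\lambda\in[0,1]$, the pair $(N_\lambda,D_\lambda)$ is right coprime and defines a proper plant $P_\lambda=N_\lambda D_\lambda^{-1}$. A *common stabilizer* is a proper real-rational controller that internally stabilizes every $P_\lambda$.

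### 2.2 Stabilizing rows

Call $C\in\mathcal R^{m\times(p+m)}$ a *stabilizing row* if $CM_\lambda\in\mathrm{GL}_m(\mathcal R)$ for all $\lambda\in[0,1]$. A monic $\chi\in\mathcal R[w]$ is *cut-free* if it has no zero $(z,w)$ in $\overline{\mathbb D}\times(-\infty,0]$. A square matrix over $\mathcal R$ is cut-free if its characteristic polynomial is. By compactness, these properties survive uniformly small perturbations.

**Proposition 1 (Classical reduction).**

1. If a common stabilizer exists, then there is a stabilizing row with $CM_0=I$.
2. A matrix $C$ over $\mathcal R$ with $CM_0=I$ is a stabilizing row if and only if $CM_1$ is cut-free.
3. A stabilizing row $C$ yields a common stabilizer of order at most $\deg C$.

*Proof.* A proper controller with left-coprime factorization $D_c^{-1}N_c$ stabilizes $P_\lambda$ exactly when $[N_c\ D_c]M_\lambda$ is unimodular [17]. Left multiplication by the inverse of this matrix at $\lambda=0$ gives (1). The identity $CM_\lambda=(1-\lambda)I+\lambda CM_1$ gives (2).

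For (3), write $C=[N_c\ D_c]$ and add a small constant multiple of $I$ to $D_c$ so that $D_c(-1)$ is invertible. The row remains stabilizing and keeps its degree. Then $D_c^{-1}N_c$ is proper and has a realization on the state space of $C$. ∎

### 2.3 Degrees, heights, and congruences

The *height* $h(X)$ of a finite array of rational functions is the sum, over the Riemann sphere, of the largest pole order of an entry at each point. The height of a polynomial in $w$ is that of its coefficient list.

The McMillan degree of a matrix is the height of the list of all its minors. Thus $h(X)\le\deg X\le m\,h(X)$ when $X$ has $m$ columns. Height and degree are subadditive under sums, products, and concatenation, and $\deg X^{-1}=\deg X$. Any list of polynomial expressions of degree at most $e$ in the entries of $X$ has height at most $e\,h(X)$. **All constants implied by $O(\cdot)$ are absolute.**

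A *node polynomial* is a nonzero real polynomial $b$ whose zeros lie in $\overline{\mathbb D}$. Congruences modulo $b$ are taken in $\mathcal R$, entry by entry and coefficient by coefficient. Each element of $\mathcal R$ is congruent to a real polynomial of degree less than $\deg b$, its *remainder*.

Let $\mathcal R_b$ be the ring of real-rational functions regular at the zeros of $b$. Choosing conjugate-symmetric local roots and applying Hermite interpolation gives the following fact.

**(R)** If $f\in\mathcal R_b$ is nonzero at the zeros of $b$ and positive at the real ones, then for each $k\ge1$ there is a real polynomial $\theta$ with $\deg\theta<\deg b$ and $\theta^k-f\in b\mathcal R_b$.

## 3. Degree reduction under the spectral-cut constraint

A square matrix $\Pi$ over $\mathcal R$ is *strictly accretive* if $\Pi+\Pi^*>0$ on $\overline{\mathbb D}$. Equivalently, $\Pi=(I+W)(I-W)^{-1}$ with $W$ over $\mathcal R$ and $\|W\|_\infty<1$. Such matrices are unimodular, and the class is closed under inversion and convex combinations. Put

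$$
\psi(u)=\Big(\frac{1+u}{1-u}\Big)^2,\qquad \phi=\psi^{-1}:\mathbb C\setminus(-\infty,0]\to\mathbb D .
$$

The first lemma is a congruence version of Qiu's double-Cayley factorization [14]. Its proof uses the scaling idea of [3].

**Lemma 2.** Let $A$ be cut-free and let $g$ be a node polynomial. Then $A\equiv U^{-1}\Pi^2U \pmod g$ for some unimodular $U$ and strictly accretive $\Pi$.

*Proof.* The function $\phi(A)$ is holomorphic near $\overline{\mathbb D}$, has real Taylor coefficients, and has spectral radius less than one there. Write it as $H+gR$, with $H$ a real polynomial matrix and $R$ holomorphic near $\overline{\mathbb D}$. Replace $R$ by a long Taylor polynomial. This gives a real polynomial matrix $Z$ with spectral radius less than one on $\overline{\mathbb D}$ and $\psi(Z)\equiv A\pmod g$.

Choose $k$ with $\|Z^k\|_\infty<1$. On the circle, $\Omega=\sum_{j=0}^{k-1}(Z^j)^*Z^j$ satisfies

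$$
\Omega\ge I,\qquad \Omega-Z^*\Omega Z=I-(Z^k)^*Z^k>0 .
$$

The matrix Fejér–Riesz theorem gives $\Omega=U^*U$ on the circle, with $U$ a real polynomial matrix invertible on $\overline{\mathbb D}$. Hence $W=UZU^{-1}$ has $\|W\|_\infty<1$. Take $\Pi=(I+W)(I-W)^{-1}$. ∎

The next lemma is the classical degree bound in one-sided Nevanlinna–Pick interpolation. We include the standard realization proof. Codimensions of modules are taken over $\mathbb R$.

**Lemma 3.** Let $\Pi\in\mathcal R^{n\times n}$ be strictly accretive, and let $\mathcal L\subset\mathcal R^{1\times n}$ be a submodule of codimension $k<\infty$. There is a strictly accretive $\Pi'$ with $\deg\Pi'\le k$ such that the rows of $\Pi'-\Pi$ lie in $\mathcal L$.

*Proof.* In terms of the associated contractions,

$$
\Pi'-\Pi=2(I-W')^{-1}(W'-W)(I-W)^{-1}.
$$

So we need the rows of $W'-W$ to lie in $\mathcal L(I-W)$, which also has codimension $k$. Identify the quotient by this module with $\mathbb R^{1\times k}$. The quotient map has the form $\sum f_jz^j\mapsto\sum f_jXT^j$, where $T$ represents multiplication by $z$ and has spectrum in $\overline{\mathbb D}$.

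Choose $\rho>1$ and $0<\gamma<1$ such that $W$ is holomorphic with $\|W\|\le\gamma$ on $|z|\le\rho$. Replace $W$ by $W(\rho z)/\gamma$ and $T$ by $T/\rho$. It now suffices to find a real-rational $W'$ of degree at most $k$, contractive in $\mathbb D$, with

$$
\sum_j W_j'XT^j=Y:=\sum_j W_jXT^j .
$$

The block Toeplitz operator of $W$ is a contraction. Hence $\sum_j(T^j)^{\mathsf T}(X^{\mathsf T}X-Y^{\mathsf T}Y)T^j$ is positive semidefinite, and we write it as $S^{\mathsf T}S$ with $S\in\mathbb R^{k\times k}$. Equality of Gram matrices gives a real orthogonal matrix with

$$
\begin{bmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{bmatrix}
\begin{bmatrix}ST\\ X\end{bmatrix}=\begin{bmatrix}S\\ Y\end{bmatrix}.
$$

The first block row gives $S=\sum_j\mathsf A^j\mathsf BXT^j$. The second then shows that $W'=\mathsf D+z\mathsf C(I-z\mathsf A)^{-1}\mathsf B$ has the required properties. ∎

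**Proposition 4 (Reduction of a cut-free polynomial).** Let $\chi$ be cut-free of degree $n$ in $w$, and let $g$ be a node polynomial. There is a cut-free $\chi'\equiv\chi\pmod g$ of degree $n$ with $h(\chi')\le2n\deg g$.

*Proof.* Apply Lemma 2 to the companion matrix of $\chi$, and then Lemma 3 with $\mathcal L=g\mathcal R^{1\times n}$. Put $\chi'=\det(wI-\Pi'^2)$. The eigenvalues of $\Pi'$ have positive real part, so $\chi'$ is cut-free. Its coefficients are signed sums of minors of $\Pi'^2$, which has degree at most $2n\deg g$. ∎

## 4. Lifting characteristic polynomials through feedback

Fix integers $1\le\kappa_1\le\dots\le\kappa_r$ with sum $n$, and let $(A_\kappa,B_\kappa)$ be the Brunovský pair. Thus $A_\kappa$ is the direct sum of upper shift matrices of sizes $\kappa_i$, and the $i$th column of $B_\kappa$ is the last coordinate vector of the $i$th block. Let $\Psi(w)$ be block diagonal with blocks $(1,w,\dots,w^{\kappa_i-1})^{\mathsf T}$. For an $r\times n$ matrix $G$, define

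$$
\chi_G(w)=\det(wI-A_\kappa-B_\kappa G)=\det\big(\operatorname{diag}(w^{\kappa_i})-G\Psi(w)\big).\tag{1}
$$

The following theorem is the main technical step. Its bounds do not involve the height of $G_0$.

**Theorem 5 (Lifting with bounded height).** Let $G_0\in\mathcal R^{r\times n}$, and let $b$ be a node polynomial of degree $\nu\ge1$. There are arbitrarily small $E\in\mathbb R^{r\times n}$ for which $G=G_0+bE$ admits a node polynomial $\hat b$ of degree $O(n^2\nu)$ with the following property. For every monic $\chi\in\mathcal R[w]$ of degree $n$ with $\chi\equiv\chi_G\pmod{\hat b}$, there is $G'\in\mathcal R^{r\times n}$ such that

$$
\chi_{G'}=\chi,\qquad G'\equiv G_0\pmod b,\qquad h(G')\le h(\chi)+O(n^4\nu).
$$

The perturbation $E$ serves to bound orders of vanishing, through the next lemma.

**Lemma 6.** Let $\Phi$ be a nonzero real polynomial of degree $e$ on $r\times n$ matrices. For real $E$ outside a proper algebraic set, $\Phi(G_0+bE)$ has the following properties.

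1. At each zero of $b$, it vanishes at most to the order of $b^e$.
2. Its other zeros in $\overline{\mathbb D}$ have multiplicity at most $e$. They are simple if $\Phi$ is squarefree.

*Proof.* As a polynomial in $E$, the function has top homogeneous part $b^e\Phi_{\rm top}(E)$. So at a zero of $b$ of multiplicity $\mu$, its Taylor coefficient of order $e\mu$ is a nonzero polynomial in $E$. This proves (1).

For (2), it suffices to treat the squarefree part of $\Phi$. Let $d$ be a common denominator of $G_0$ with no zero in $\overline{\mathbb D}$. The substitution $E\mapsto G_0+bE$ is an automorphism of $\mathbb C[z,1/(bd)][E]$, so it preserves squarefreeness. A squarefree polynomial in $(z,E)$ has only simple zeros in $z$ for generic $E$. ∎

*Proof of Theorem 5.* For $r=1$, the entries of $-G$ are the nonleading coefficients of $\chi_G$. Take $E=0$ and $\hat b=b$, and read $G'$ from $\chi$. The case $r\ge3$ is proved in Appendix A by constructing a Krylov basis with prescribed determinant. The case $r=2$ requires control of a Cauchy index along the real axis and is proved in Appendix B. ∎

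## 5. Order bounds, exact decision, and synthesis

### 5.1 Arbitrary segments

**Theorem 7 (Order bound).** There is an absolute constant $c$ such that, under the standing hypothesis and for all $m,p\ge1$, every segment that has a common stabilizer has a stabilizing row of degree at most $c\,m^8\delta$. It therefore has a common stabilizer of order at most $c\,m^8\delta$.

*Proof.* If $\delta=0$, evaluate any stabilizing row at $z=0$. Assume from now on that $\delta\ge1$.

*Step 1: feedback form.* The plant $P_0$ has order at most $\delta$, so it has an observer-based stabilizer whose coprime-factor row has degree at most $\delta$. Normalizing this row gives $C_0$ over $\mathcal R$ with $C_0M_0=I$ and $\deg C_0\le3\delta$. The left inverses of $M_0$ over $\mathcal R$ are exactly

$$
C=C_0+F^{\mathsf T}(I-M_0C_0),\qquad F\in\mathcal R^{(p+m)\times m}.\tag{2}
$$

They satisfy $(CM_1)^{\mathsf T}=A+BF$, where

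$$
A=(C_0M_1)^{\mathsf T},\qquad B=\big((I-M_0C_0)M_1\big)^{\mathsf T},\qquad \deg[A\ B]=O(\delta).
$$

By Proposition 1, some $F$ makes $A+BF$ cut-free. We shall find another such matrix $F'$ with $h(F')=O(m^7\delta)$. Then $\deg F'=O(m^8\delta)$, and (2) proves the theorem. If $B=0$, take $F'=0$.

*Step 2: Brunovský coordinates.* Let $r\ge1$ be the normal rank of $B$. Choose a constant selection matrix $J$ so that $B_1=BJ$ consists of $r$ independent columns. Then $B=B_1H$ with $HJ=I$, and Cramer's rule gives $h(H)=O(\delta)$.

Let $n\le m$ be the dimension of the reachable subspace of $(A,B_1)$ over the field $\mathbb R(z)$. Brunovský's normal form [6], which is valid over any field, gives indices $\kappa$ and matrices $T,L,V$ over $\mathbb R(z)$ with

$$
AT+B_1L=TA_\kappa,\qquad B_1V=TB_\kappa,\tag{3}
$$

where $T$ is $m\times n$ of rank $n$ and $V$ is invertible.

Equations (3) form a homogeneous linear system for $(T,L,V)$. Apart from constants, its coefficient matrix consists of $n$ copies of $[A\ B_1]$ and $r$ copies of $B_1$. That matrix therefore has degree $O(m\delta)$. Its kernel has a basis whose entries are zero or signed minors. A generic real combination of this basis satisfies the two rank conditions, because some combination over $\mathbb R(z)$ does. We may thus assume $h(T,L,V)=O(m\delta)$. By Cramer's rule, $V^{-1}$ and some left inverse $T^+$ of $T$ have height $O(m^2\delta)$.

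Define $G(F)=V^{-1}(HFT-L)$. By (3),

$$
(A+BF)T=T\big(A_\kappa+B_\kappa G(F)\big).
$$

Since $\operatorname{im}B\subset\operatorname{im}T$, it follows that

$$
\det(wI-A-BF)=\chi_u\,\chi_{G(F)},\tag{4}
$$

with a monic factor $\chi_u$ independent of $F$. Write $G=G(F)$ for the given solution. By Gauss's lemma, both $\chi_u$ and $\chi_G$ lie in $\mathcal R[w]$, and hence both are cut-free.

*Step 3: removal of poles.* Choose a nonconstant node polynomial $g_0$ of degree $O(m^2\delta)$ that clears the poles in $\overline{\mathbb D}$ of $H,T,L,V,V^{-1},T^+$. Put $g=g_0^3$, so that $gG$ has entries in $\mathcal R$.

Let $\Sigma$ be the diagonal matrix whose $i$th block is $\operatorname{diag}(g^{\kappa_i},\dots,g^2,g)$. Then $G\Sigma$ has entries in $\mathcal R$. By (1), every $r\times n$ matrix $Q$ satisfies

$$
\chi_{Q\Sigma}(w)=g^n\chi_Q(w/g).\tag{5}
$$

Apply Theorem 5 to $G_0=G\Sigma$ and $b=g^{n+1}$, so that $\nu=O(m^3\delta)$. The polynomial

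$$
\chi^E(w)=g^{-n}\chi_{G\Sigma+bE}(gw)
$$

differs from $\chi_G$ by a polynomial in $E$ with coefficients in $\mathcal R[w]$ and no constant term. We may therefore take $E$ so small that $\chi^E$ is cut-free. Let $\hat b$ be the corresponding modulus, of degree $O(m^5\delta)$.

*Step 4: reduction and lifting.* Proposition 4 gives a cut-free $\chi'\equiv\chi^E\pmod{\hat b}$ of height $O(m^6\delta)$. The monic polynomial $g^n\chi'(w/g)$ also has height $O(m^6\delta)$, and it is congruent to $\chi_{G\Sigma+bE}$ modulo $\hat b$. Theorem 5 lifts it to a matrix $\widetilde G\equiv G\Sigma\pmod{g^{n+1}}$. By (5), the matrix $G'=\widetilde G\Sigma^{-1}$ satisfies

$$
\chi_{G'}=\chi',\qquad G'-G\in g\mathcal R^{r\times n},\qquad h(G')=O(m^7\delta).
$$

*Step 5: reconstruction.* Let $F_1$ be the remainder of $F$ modulo $g^2$. Then $G(F_1)-G\in g\mathcal R^{r\times n}$. Consequently

$$
F'=F_1+JV\big(G'-G(F_1)\big)T^+
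$$

has entries in $\mathcal R$ and height $O(m^7\delta)$. From $HJ=I$ and $T^+T=I$ we get $G(F')=G'$. By (4), the characteristic polynomial of $A+BF'$ is $\chi_u\chi'$, which is cut-free. ∎

### 5.2 Endpoint blocks of full column rank

At full rank we can reduce the factors of Lemma 2 directly. We normalize the similarity to have determinant one, which avoids the interpolation by a scalar unit used in [14].

We use the following theorem of Vavilov, Smolensky and Sury [16]. Over a commutative ring of stable rank one, in particular over a finite-dimensional commutative real algebra, every matrix of determinant one is a product of four unitriangular matrices.

**Lemma 8.** Let $\mathcal L\subset\mathcal R^{1\times n}$ be a submodule of codimension $k<\infty$, and let $Z$ be a matrix over $\mathcal R$ with $n$ columns. There is a polynomial matrix $Z'$ of McMillan degree at most $k$ such that the rows of $Z'-Z$ lie in $\mathcal L$. If $Z$ is unitriangular, $Z'$ can be taken unitriangular.

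*Proof.* Some node polynomial annihilates the quotient by $\mathcal L$, so we may first make $Z$ polynomial. The module $\mathcal L\cap\mathbb R[z]^{1\times n}$ has an upper triangular basis whose diagonal degrees $d_j$ have sum at most $k$.

Reduce each row of $Z$ by this basis, from left to right. Column $j$ then has degree less than $d_j$, so every minor has degree at most $k$. If $Z$ is upper unitriangular, reduce $Z-I$ instead; it remains strictly upper triangular. The lower triangular case is symmetric. ∎

**Theorem 9 (Dimension-free bound).** Assume the standing hypothesis, and suppose that $\mathcal M$ has normal rank $2m$. If the segment has a common stabilizer, then it has one of order at most $20\delta$.

*Proof.* Append constant columns to $\mathcal M$ to obtain a square nonsingular matrix $\mathcal N$ of degree $\delta$. The codimension of $\mathcal L=\mathcal R^{1\times(p+m)}\mathcal N$ is the number of zeros of $\det\mathcal N$ in $\overline{\mathbb D}$, which is at most $\delta$. Fix a nonconstant node polynomial $g$ that annihilates the quotient.

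Split rows into blocks of lengths $m,m,p-m$. Let $\mathcal L_0,\mathcal L_1,\mathcal L_2$ consist of the rows which, placed in the respective block and padded with zeros, belong to $\mathcal L$. Each has codimension at most $\delta$.

A normalized stabilizing row gives $C\mathcal N=[I\ \ A\ \ *]$ with $A$ cut-free. By Lemma 2, $A\equiv U^{-1}\Pi^2U\pmod g$. We may assume $\det U>0$ on $[-1,1]$: otherwise multiply $U$ on the left by a constant reflection and conjugate $\Pi$ by it. Fact (R) then gives a polynomial $\theta$ with $\det(\theta U)\equiv1\pmod g$. Multiplying $C\mathcal N$ on the left by $\theta\Pi^{-1}U$ shows that the rows of

$$
[\,\Pi^{-1}\theta U\quad \Pi\,\theta U\quad Z\,]\tag{6}
$$

lie in $\mathcal L$, for some $Z$ over $\mathcal R$.

Write $\theta U\equiv U_1U_2U_3U_4\pmod g$ with unitriangular factors. For $j=4,3,2,1$ in turn, apply Lemma 8 to $U_j$ and the module

$$
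(\mathcal L_0\cap\mathcal L_1)\,(U'_{j+1}\cdots U'_4)^{-1}.
$$

This gives a unitriangular $U_j'$ of degree at most $2\delta$. The product $U'=U_1'U_2'U_3'U_4'$ is unimodular and has degree at most $8\delta$. By telescoping, the rows of $U'-\theta U$ lie in $\mathcal L_0\cap\mathcal L_1$. So we may replace $\theta U$ by $U'$ in (6).

Next apply Lemma 3 to $\Pi^{-1}$ with the module $\mathcal L_0U'^{-1}$, and to $\Pi$ with the module $\mathcal L_1U'^{-1}$. This gives strictly accretive $\Pi_0,\Pi_1$ of degree at most $\delta$. Apply Lemma 8 to $Z$ and $\mathcal L_2$ to get $Z'$. Then

$$
C'=[\,\Pi_0U'\quad\Pi_1U'\quad Z'\,]\,\mathcal N^{-1}
$$

has entries in $\mathcal R$ and degree at most $9\delta+9\delta+\delta+\delta=20\delta$. Each matrix $C'M_\lambda=((1-\lambda)\Pi_0+\lambda\Pi_1)U'$ is unimodular, so Proposition 1 applies. ∎

### 5.3 Exact decision

Multiplying $\mathcal M$ by a common stable denominator does not change the plants. We may therefore present a segment by a polynomial matrix $\mathcal M(z)$ with entries of degree at most $d$, listing all coefficients. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It is contained in PSPACE [8].

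**Corollary 10 (Exact decision).** Consider segments satisfying the standing hypothesis.

1. For fixed $m,p,d$, existence of a common stabilizer is equivalent to a finite Boolean combination of integer polynomial inequalities in the coefficients of $\mathcal M$.
2. For coefficients in an effectively presented real closed subfield of $\mathbb R$, a terminating procedure decides existence and returns a common stabilizer when there is one.
3. For rational coefficients, with $m,p,d$ part of the input, the decision problem belongs to $\exists\mathbb R$.

*Proof.* We have $\delta\le2md$. Apply Theorem 7 and clear the denominator of the stabilizing row. Existence is then equivalent to that of a real polynomial matrix $C$, with entries of degree at most $2c\,m^9d$, such that

$$
f(z,\lambda)=\det\big(C(z)M_\lambda(z)\big)\ne0\qquad(|z|\le1,\ 0\le\lambda\le1).\tag{7}
$$

As in Proposition 1, we may also require $\det D_c(-1)\ne0$. This is a single first-order formula over $\mathbb Q$. Quantifier elimination and sample-point computation [2] give (1) and (2).

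For (3), the Schur–Cohn criterion expresses (7) as positivity on $[0,1]$ of polynomially many determinants $q_j(\lambda)$. They have degree at most $2e$, with $e$ polynomially bounded. They are computed from the coefficients of $C$ and $\mathcal M$ by arithmetic circuits of polynomial size, since determinants have division-free circuits of polynomial size.

By the Markov–Lukács theorem, $q_j>0$ on $[0,1]$ exactly when

$$
q_j=\varepsilon_j+u_j^2+\lambda(1-\lambda)v_j^2
$$

for some $\varepsilon_j>0$ and real polynomials with $\deg u_j\le e$ and $\deg v_j<e$. This identity can be tested at $2e+1$ integer points. Introducing one variable for each circuit gate gives an existential sentence of polynomial length. ∎

## 6. Exact examples and lower bounds

**Proposition 11.** For all $m\ge1$ and $\delta\ge2$, there is a stabilizable segment with $m$ inputs, one output, and $\deg\mathcal M=\delta$, all of whose common stabilizers have order at least $2m(\delta-1)-\delta$. For $m=1$, its endpoint block is nonsingular.

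*Proof.* Put $k=\delta-1$. For $0<\rho<1$, let $A_\rho$ be the companion matrix of the cut-free polynomial $(w-\psi(\rho z^k))^m$, with the coefficients in the last column. Take

$$
N_0=0,\qquad D_0=I,\qquad N_1=z^{k+1}e_m^{\mathsf T},
$$

and let $D_1$ be the remainder of $A_\rho$ modulo $z^{k+1}(z+1)$. Only one column of $\mathcal M$ is nonconstant, and it has degree $k+1$. Hence $\deg\mathcal M=\delta$. For $m=1$ we have $\det\mathcal M=-z^{k+1}$.

There is $K_0\in\mathcal R^{m\times1}$ with $A_\rho=D_1+K_0N_1$. Thus $[K_0\ I]$ is a stabilizing row, and in particular all factor pairs are coprime. The plants are proper because $D_1(-1)=A_\rho(-1)$.

Any common stabilizer $K$ is stable, since $P_0=0$. The matrix $A=[K\ I]M_1$ is then cut-free and congruent to $A_\rho$ modulo $z^{k+1}$. Therefore

$$
\tfrac1m\operatorname{tr}\phi(A)=\rho z^k+O(z^{k+1})\quad(z\to0),\qquad \deg\det A\le\deg K+\delta .
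$$

Suppose that stabilizers of order less than $2mk-\delta$ exist along a sequence $\rho\to1$. By Montel's theorem, a subsequence of the characteristic polynomials of $\phi(A)$ converges locally uniformly in $\mathbb D$. The limit has bounded holomorphic coefficients and roots in $\overline{\mathbb D}$.

The mean of its roots is bounded by one and has leading Taylor term $z^k$. By the Schwarz lemma it equals $z^k$. At almost every boundary point this mean has modulus one, so all the roots equal $z^k$ there. The limit is therefore $(w-z^k)^m$.

It follows that $\det A\to\psi(z^k)^m$ locally uniformly, and this limit has degree $2mk$. But a locally uniform limit of rational functions of degree less than $2mk$ has degree less than $2mk$. This contradiction proves the claim for all $\rho$ sufficiently close to one. ∎

## 7. Scope and conclusion

For a stabilizable segment of proper plants with right-coprime factors, the least order of a common stabilizer is bounded in terms of $m$ and $\delta$ alone. Exact decision follows for rectangular plants and rank-deficient endpoint blocks, as well as for the square nonsingular case. For each fixed $m$, the worst-case order grows linearly in $\delta$.

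The dependence on $m$ at deficient rank is not determined here: it lies between $m$ and $m^8$, up to constant factors. The constant $20$ is not claimed to be optimal. We have not extended the atlas of [14], treated families with several parameters, or produced a practical solver.

## Appendix A. Proof of Theorem 5 for $r\ge3$

Write $A=A_\kappa$ and $B=B_\kappa$. Following Hautus [12], associate with input vectors $u_0,u_1,\dots$ the states

$$
x_1=Bu_0,\qquad x_{j+1}=Ax_j+Bu_j .
$$

Put $X=[x_1\ \cdots\ x_n]$, and define the row $\eta$ by $\eta y=\det[x_1\ \cdots\ x_{n-1}\ y]$. This row depends only on $u_0,\dots,u_{n-2}$, and

$$
\det X=\eta Ax_{n-1}+\eta Bu_{n-1}.\tag{8}
$$

If $X$ is invertible, then $G_1=[u_1\ \cdots\ u_n]X^{-1}$ satisfies $x_j=(A+BG_1)^{j-1}x_1$ for $1\le j\le n$.

**Lemma 12.** If $r\ge3$, the set where $\eta B=0$ has codimension at least two in the space of $(u_0,\dots,u_{n-2})\in\mathbb C^{r(n-1)}$.

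*Proof.* For $k\in\{n-2,n-1\}$, let $\mathcal S_k$ be the set where $[B\ x_1\ \cdots\ x_k]$ has rank less than $n$. At a point of $\mathcal S_k$, some nonzero row $\xi$ annihilates this matrix. Let $i\ge1$ be the least integer with $\xi A^iB\ne0$.

The ranks of the reachability matrices increase strictly until they reach $n$. Hence $[B\ \cdots\ A^{i-1}B]$ has rank at least $r+i-1$, and the rows $\xi$ with this value of $i$ form a projective set of dimension at most $n-r-i$.

For fixed $\xi$, the equations $\xi x_j=0$ with $i<j\le k$ are $k-i$ independent linear conditions. Indeed, $\xi x_j$ equals $\xi A^iBu_{j-1-i}$ plus terms in earlier inputs. Therefore

$$
\operatorname{codim}\mathcal S_k\ge(k-i)-(n-r-i)=k-n+r .
$$

So $\mathcal S_{n-1}$ has codimension at least two, and $\mathcal S_{n-2}$ is a proper algebraic set.

If $\eta B=0$ outside $\mathcal S_{n-1}$, then $\eta=0$. Let $j\le n-1$ be the first index with $x_j\in\mathcal V=\operatorname{span}(x_1,\dots,x_{j-1})$, and let $\varrho$ be the rank of $B$ modulo $\mathcal V$. Given the earlier inputs, the condition $x_j\in\mathcal V$ has codimension at least $\varrho$ in $u_{j-1}$. This settles the case $\varrho\ge2$.

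The value $\varrho=0$ cannot occur, since $\mathcal V$ would then be a proper $A$-invariant subspace containing $\operatorname{im}B$. If $\varrho=1$, then $[B\ x_1\ \cdots\ x_{j-1}]$ has rank $j$, so every continuation of $u_0,\dots,u_{j-2}$ lies in $\mathcal S_{n-2}$. These earlier inputs are thus confined to a proper algebraic set, and the total codimension is again at least two. ∎

*Step 1: choice of $E$.* By Lemma 12 and (8), there are real constant inputs with $\det X\ne0$ and $\eta Be_i\ne0$ for some $i$. Fix this $i$, call the first of these inputs $u_*$, and put $v=Bu_*$. With $A_G=A+BG$, define

$$
\Delta=\det[v\ \ A_Gv\ \cdots\ A_G^{n-1}v],\qquad
\Delta'=\det[v\ \ A_Gv\ \cdots\ A_G^{n-2}v\ \ Be_i].
$$

These are polynomials in $G$ of degree at most $n^2$. They are nonzero by the observation after (8). Choose $E$, as small as desired, so that Lemma 6 applies to both. From now on they are evaluated at $G=G_0+bE$.

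*Step 2: signs and the modulus.* Sign changes on the real axis obstruct feedback cyclization over $\mathbb R[z]$; see [7]. We absorb them into extra nodes.

Consider each open interval between consecutive real zeros of $b$. If $\Delta$ has an odd number of zeros there, counted with multiplicity, select its leftmost zero of odd multiplicity. Multiply $b$ by the linear factors of the selected points to obtain $b_1$, of degree at most $2\nu$. Put

$$
\pi=b_1^{\,n^2},\qquad \hat b=b_1\pi^3 .
$$

Then $\deg\hat b=O(n^2\nu)$. At the zeros of $b_1$, both $\Delta$ and $\Delta'$ vanish at most to the order of $\pi$.

Let $\Delta_1$ be a real polynomial whose zeros are the zeros of $\Delta$ lying among those of $b_1$, with the same multiplicities as in $\Delta$. Then $\Delta_1$ divides $\pi$. Between consecutive real zeros of $b_1$, the function $\Delta$ has an even number of zeros. After fixing the sign of $\Delta_1$, the quotient $\Delta_1/\Delta$ is therefore positive at every real zero of $b_1$. Fact (R) gives a polynomial $\theta$, nonzero at the zeros of $b_1$, with

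$$
\theta^n\Delta\equiv\Delta_1\pmod{\hat b}.
$$

*Step 3: inputs of bounded degree.* The inputs $u_0^\circ=\theta u_*$ and $u_j^\circ=\theta GA_G^{j-1}v$, for $1\le j\le n$, produce the states $\theta A_G^{j-1}v$. Let $u_j$ be the remainder of $u_j^\circ$ modulo $\hat b$, plus $\hat b\,\epsilon_j$ with $\epsilon_j\in\mathbb R^r$.

By Lemma 12, the tuples $(z,\epsilon_0,\dots,\epsilon_{n-2})$ with $\hat b(z)\ne0$ and $\eta(z)B=0$ form a complex constructible set of dimension less than $r(n-1)$. So for generic real $\epsilon_j$, the polynomial row $\eta B$ vanishes only at zeros of $b_1$. Moreover,

$$
\eta Be_i\equiv\theta^{n-1}\Delta',\qquad \det X\equiv\Delta_1\pmod{\hat b}.
$$

Hence the greatest common divisor of the entries of $\eta B$ divides $\pi$. There is therefore a real polynomial vector $y$ with

$$
\eta B\,y=\frac{\Delta_1-\det X}{b_1\pi^2}.
$$

The polynomials in this equation have degree $O(n^3\nu)$. Reduce the components of $y$ other than the $i$th modulo $\eta Be_i$, and adjust the $i$th accordingly. This gives $h(y)=O(n^3\nu)$.

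Replace $u_{n-1}$ by $u_{n-1}+b_1\pi^2y$. By (8) we now have $\det X=\Delta_1$, so $\pi X^{-1}$ is polynomial. Also $[u_1\ \cdots\ u_n]\equiv GX\pmod{b_1\pi^2}$. It follows that $G_1=[u_1\ \cdots\ u_n]X^{-1}$ has entries in $\mathcal R$ and

$$
G_1\equiv G\pmod{b_1\pi}.
$$

The last column of $X$ has height $O(n^3\nu)$ and the others have height $O(n^2\nu)$. Thus $X^{-1}$ and $G_1$ have height $O(n^3\nu)$.

*Step 4: coefficient assignment.* Let $\chi$ be as in Theorem 5. The single-input pair $(A_{G_1},Bu_0)$ has reachability matrix $X$. By Ackermann's formula over $\mathbb R(z)$, the matrix

$$
G'=G_1-u_0e_n^{\mathsf T}X^{-1}\chi(A_{G_1})
$$

satisfies $\chi_{G'}=\chi$. By the Cayley–Hamilton theorem,

$$
\chi(A_{G_1})=(\chi-\chi_{G_1})(A_{G_1})\equiv0\pmod{b_1\pi}.
$$

Hence $G'$ has entries in $\mathcal R$ and $G'\equiv G\equiv G_0\pmod b$. Finally, $\chi(A_{G_1})$ is linear in the coefficients of $\chi$ and has degree at most $n$ in $G_1$. So $h(G')\le h(\chi)+O(n^4\nu)$. ∎

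## Appendix B. Proof of Theorem 5 for $r=2$

Put $k=\kappa_1\le l=\kappa_2$ and write

$$
\operatorname{diag}(w^k,w^l)-G\Psi(w)=\begin{bmatrix}a&\beta\\ \gamma&d\end{bmatrix},\qquad \chi_G=ad-\beta\gamma .
$$

Here $a$ and $d$ are monic in $w$ of degrees $k$ and $l$, while $\deg_w\gamma<k$ and $\deg_w\beta<l$. The free coefficients are exactly the entries of $-G$. We first construct a column $(a',\gamma')$ of bounded height whose common zeros, away from the zeros of $b$, lie on the curve $\chi=0$.

### B.1 Subresultant coordinates

Let $S_k=a,\ S_{k-1}=\gamma,\dots,S_0$ be the signed subresultants, and write $S_j=s_jw^j+t_jw^{j-1}+\cdots$. Thus $s_k=1$ and $t_0=0$. We use three classical facts; see [2] for subresultants and the Cauchy index.

**(S1)** The $s_j$ and $t_j$ are polynomials of degree at most $2k$ in the coefficients of $a$ and $\gamma$. Up to sign, $s_0$ is the resultant, which is irreducible.

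**(S2)** Over a field of characteristic zero, the pairs $(a,\gamma)$ with all $s_j\ne0$ correspond bijectively to the lists $(s_0,\dots,s_{k-1},t_1,\dots,t_k)$ with all $s_j\ne0$. To recover the pair, put

$$
\tau_j=\frac{t_j}{s_j},\qquad c_0=0,\qquad c_j=\frac{s_{j-1}s_{j+1}}{s_j^2}\quad(1\le j<k).
$$

Starting from $q_{-1}=0$ and $q_0=1$, run the Euclidean algorithm backwards:

$$
q_{j+1}=(w+\tau_{j+1}-\tau_j)q_j-c_jq_{j-1},\qquad a=q_k,\qquad \gamma=s_{k-1}q_{k-1}.\tag{9}
$$

**(S3)** For a real pair with all $s_j\ne0$, put $\sigma_j=\operatorname{sign}(s_{j-1}s_j)$. Then $\sum_{j=1}^k\sigma_j$ is the Cauchy index of $\gamma/a$. It equals the number of roots of $a+i\gamma$ below the real axis minus the number above.

Choose $E$, as small as desired, so that Lemma 6 applies to $s_0,\dots,s_{k-1}$. Evaluate everything at $G=G_0+bE$, and put

$$
\pi=b^{2k},\qquad b_2=b\,\pi^{2k+2}.
$$

At the zeros of $b$, each $s_j$ vanishes at most to the order of $\pi$. The other zeros of $s_0$ in $\overline{\mathbb D}$ are simple.

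### B.2 Signs on the real axis

Fix an open interval between consecutive real zeros of $b$. Let $Y$ be the finite set of its points at which $a$ and $\gamma$ have a common real root. At each $y\in Y$, the polynomial $\chi_G(y,\cdot)$ has a real root.

By (S3), the Cauchy index can change only at points of $Y$. At such a point the resultant has a simple zero, so the greatest common divisor of $a$ and $\gamma$ has degree one. Then $a+i\gamma$ has exactly one real root, which is simple, and the index changes by at most two. Thus, if the indices near the two ends of the interval differ by $2\mu$ in absolute value, then $\mu\le\min(k,|Y|)$.

Consider two kinds of moves on the sign vector of $(s_0,\dots,s_k)$.

- A move with label $j$, where $1\le j<k$, reverses the sign of $s_j$. It is allowed when $s_{j-1}s_{j+1}<0$, and it exchanges the unequal entries $\sigma_j$ and $\sigma_{j+1}$.
- A move with label $0$ reverses the sign of $s_0$, and hence reverses $\sigma_1$.

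Since $s_k=1$, the list $\sigma$ determines the sign vector. The sign vector near the left end can be turned into the one near the right end by $O(k^2)$ moves, exactly $\mu$ of which have label $0$. Indeed, before each reversal of $\sigma_1$, at most $k$ exchanges bring the required sign to the front. At most $k^2$ further exchanges produce the final order.

Assign these moves to increasing *marked points* of the interval, placing the moves with label $0$ at points of $Y$. Doing this in every interval gives $O(k^2\nu)$ marked points. Define

$$
\hat b=b\pi\prod_{y\text{ marked with label }0}(z-y),
$$

which has degree $O(k\nu)$. Now let $\chi$ be as in Theorem 5. Then $\chi(y,\cdot)$ has a real root at every marked point $y$ with label $0$.

### B.3 New coordinates

For $0\le j<k$, let $\rho_j$ be a real polynomial with exactly the following zeros:

- the zeros of $s_j$ lying among those of $b$, with the same multiplicities as in $s_j$;
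- the marked points with label $j$, each simple.

By the construction in B.2, the sign of $\rho_j$ can be chosen so that $s_j/\rho_j>0$ at every real zero of $b$. Fact (R) gives $\theta_j$ with $\deg\theta_j<\deg b_2$ and $\theta_j^2-s_j/\rho_j\in b_2\mathcal R_b$. Set

$$
s_j'=\rho_j\,(\theta_j^2+\varepsilon_jb_2^2),\qquad \varepsilon_j>0,\qquad s_k'=1 .
$$

Then $s_j'\equiv s_j\pmod{b_2}$ and $\deg s_j'=O(k^2\nu)$. The second factor is positive on $\mathbb R$, because $\theta_j$ and $b_2$ are coprime. Its zeros form a level set of the nonconstant function $(\theta_j/b_2)^2$.

Call a zero of $s_j'$ *new* if it lies in $\overline{\mathbb D}$ and is not a zero of $b$. Choose the $\varepsilon_j$ successively, each outside a finite set, so that all new zeros are simple and no two of the $s_j'$ share one. The real new zeros of $s_j'$ are the marked points with label $j$. For $j\ge1$, we have $s_{j-1}'s_{j+1}'<0$ at these points.

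Put $t_0'=0$. Choose real polynomials $t_j'\equiv t_j\pmod{b_2}$, for $1\le j\le k$, subject to two further requirements.

**(i)** At each new zero $\zeta$ of $s_j'$ with $1\le j<k$, we have $t'_{j-1}(\zeta)=t'_{j+1}(\zeta)=0$, and $t_j'^2+s'_{j-1}s'_{j+1}$ vanishes at $\zeta$ to order at least two.

**(ii)** At each new zero $\zeta$ of $s_0'$, the number $-t_1'(\zeta)/s_1'(\zeta)$ is a root of $\chi(\zeta,\cdot)$.

For each $t_j'$, these amount to $O(k^2\nu)$ Hermite conditions, and different requirements concern different points. The data can be chosen conjugate-symmetric. At real points they can be chosen real, by the sign condition for (i) and the existence of a real root for (ii). So we may take $\deg t_j'=O(k^2\nu)$.

Define $a',\gamma'$ by (9) from the primed coordinates. The recursion is a product of $k$ matrices of size $2\times2$, each of height $O(k^2\nu)$. Hence $h(a',\gamma')=O(k^3\nu)$. By (S2), the resultant of $a'$ and $\gamma'$ is $\pm s_0'$.

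### B.4 Regularity of the first column

*At the zeros of $b$.* The functions $\tau_j,c_j,\tau_j',c_j'$ lie in $\pi^{-2}\mathcal R_b$. The differences $\tau_j'-\tau_j$ and $c_j'-c_j$ lie in $b_2\pi^{-3}\mathcal R_b$. Each $q_j$ is a polynomial of degree at most $k$ in these quantities. So the coefficients of $a'-a$ and $\gamma'-\gamma$ lie in

$$
b_2\pi^{-3-2(k-1)}\mathcal R_b=b\pi\mathcal R_b .
$$

*At a new zero $\zeta$ of $s_j'$ with $1\le j<k$.* We omit primes in this paragraph. The polynomials $q_0,\dots,q_{j-1}$ are regular at $\zeta$, and $q_j$ has at most a simple pole. Two steps of (9) give

$$
\begin{aligned}
q_{j+1}={}&\big[w^2+(\tau_{j+1}-\tau_{j-1})w+\tau_j(\tau_{j+1}+\tau_{j-1})-\tau_{j+1}\tau_{j-1}-(\tau_j^2+c_j)\big]q_{j-1}\\
&-(w+\tau_{j+1}-\tau_j)\,c_{j-1}\,q_{j-2}.
\end{aligned}
$$

The bracket is regular by (i). The last term is regular because $c_{j-1}(\zeta)=0$. If $j\le k-2$, then $c_{j+1}(\zeta)=0$, so $q_{j+2}$ and all later polynomials are regular. If $j=k-1$, the factor $s_{k-1}$ in (9) removes the pole of $q_{k-1}$.

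There are no other possible poles in $\overline{\mathbb D}$. We conclude that

$$
a',\gamma'\in\mathcal R[w],\qquad a'\equiv a,\quad \gamma'\equiv\gamma\pmod{b\pi}.
$$

Now let $\zeta$ be a new zero of $s_0'$, and let $\mathcal O_\zeta$ be the ring of complex rational functions regular at $\zeta$. The $s_j'$ with $j\ge1$ are units in this ring. By (9), we have the following equality of ideals in $\mathcal O_\zeta[w]$:

$$
(a',\gamma')=(w+\tau_1',\ s_0')=(w+\tau_1',\ z-\zeta).\tag{10}
$$

By (ii), this ideal contains $\chi$.

### B.5 The second column

Let $\beta_1,d_1$ be the remainders of $\beta,d$ modulo $b\pi$. The polynomial $e=\chi-(a'd_1-\beta_1\gamma')$ has degree less than $n$ in $w$ and is divisible by $b\pi$. Over $\mathbb R(z)$, solve

$$
a'd_2-\beta_2\gamma'=e,\qquad \deg_w\beta_2<k,\quad \deg_wd_2<l.\tag{11}
$$

This is an $n\times n$ linear system with determinant $\pm s_0'$, so it has a unique solution. By Cramer's rule, the coefficients of the solution lie in $b\mathcal R_b$. Their only possible poles in $\overline{\mathbb D}$ are the new zeros of $s_0'$.

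At such a zero $\zeta$, the ideal (10) contains $e$. So the equation in (11) has a solution in $\mathcal O_\zeta[w]$. Division by the monic polynomial $a'$ makes $\deg_w\beta_2<k$, and this forces $\deg_wd_2<l$ because $k\le l$. By uniqueness, the solution of (11) is regular at $\zeta$. Hence $\beta_2,d_2\in b\mathcal R[w]$.

Define $G'$ by

$$
\operatorname{diag}(w^k,w^l)-G'\Psi(w)=\begin{bmatrix}a'&\beta_1+\beta_2\\ \gamma'&d_1+d_2\end{bmatrix}.
$$

Then $\chi_{G'}=\chi$ and $G'\equiv G\equiv G_0\pmod b$. The inverse of the matrix of (11) has height $O(nk^3\nu)$, and $\chi$ enters the right side linearly. Therefore $h(G')\le h(\chi)+O(n^4\nu)$. ∎
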